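# Graphical Games on Trees of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for computing approximate Nash equilibria in tree games whose running time is polynomial in the degree of the tree, for arbitrary local payoffs and any fixed accuracy $\epsilon$ and number of actions. The equilibria it finds are well-supported. The constant factor is doubly exponential in a power of $1/\epsilon$, and we prove that this is unavoidable.

## 1 INTRODUCTION

A graphical game (Kearns, Littman and Singh 2001) describes each player's payoff by a matrix indexed by that player's neighborhood. With $k$ neighbors and $m$ actions per player, this matrix has $m^{k+1}$ entries. Yet even a tree may contain players with a great many neighbors, such as a server with its clients. The payoff of such a player may be easy to *evaluate*, by a rule or a simulation, and impossible to *tabulate*.

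The main theorem of Kearns et al. gives an algorithm for computing an $\epsilon$-Nash equilibrium of a two-action tree game. It takes time $n(2^k/\epsilon)^{O(k)}$, where $n$ is the number of players and $k$ the maximum degree, and it extends to multiple actions and to merged vertices. To our knowledge, every published improvement either remains exponential in $k$ or assumes special structure in the payoffs.

Our main result removes the exponential dependence on the degree and assumes nothing about the payoffs. Given only the ability to evaluate payoffs at pure joint actions, our algorithm finds an $\epsilon$-well-supported Nash equilibrium, with high probability, in time

$$n\log n\cdot k^{O(m)}\cdot (m/\epsilon)^{O(mt)},\qquad t=\min\left\{k,\;2^{(m/\epsilon)^{O(m)}}\right\}.$$

For fixed $m$ and $k$ this is polynomial in $1/\epsilon$, as before. For fixed $m$ and $\epsilon$ it is polynomial in $k$, with an exponent independent of $\epsilon$. The algorithm thus runs in polynomial time on every tree even when the payoffs are given by circuits. If the matrices are listed explicitly, it is deterministic and takes nearly linear time. The results also hold for graphs that become trees after merging vertices in groups of bounded size.

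We then show that the double exponential cannot be removed. With 24 actions, finding an $\epsilon$-well-supported equilibrium takes $2^{2^{\Omega(1/\epsilon)}}$ payoff evaluations on trees with only $2^{O(1/\epsilon)}$ vertices. For circuit payoffs the problem is PPAD-hard already at $\epsilon=\Theta(1/\log n)$.

Our algorithm finds one equilibrium, whereas that of Kearns et al. approximates them all. Section 7 shows that the latter task needs time exponential in $k$.

## 2 RELATED WORK

Ortiz (2014) observed that the running time of Kearns et al. grows as $2^{\Theta(k^2)}$, and reduced it to $n(mk/\epsilon)^{O(mk)}$ by using a coarser grid. Barman, Ligett and Piliouras (2015) handle arbitrary degree in normalized *polymatrix* tree games, where a payoff is a sum over edges. Ortiz and Irfan (2017) give a fully polynomial scheme for polymatrix tree games with boundedly many actions, and treat sums of larger matrices. They also state such a scheme for general tree games, but there "polynomial" refers to the size of the explicit matrices, which is exponential in $k$.

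Exact equilibria are harder. Elkind, Goldberg and Goldberg (2006) compute them for two-action games on paths, while Deligkas, Fearnley and Savani (2020) prove PPAD-hardness for polymatrix tree games with 20 actions. The latter games are easy at inverse polynomial accuracy, unlike those of Section 6.

Fearnley et al. (2015) show that polynomially many payoff queries suffice in graphical games of constant degree. With no restriction on the graph, well-supported equilibria require exponentially many queries even at constant accuracy (Babichenko 2016).

Several of our tools are borrowed. The two-pass structure is that of Kearns et al. That interchangeable players may be made to play alike goes back to Nash (1951), and is exploited by Daskalakis, Schoenebeck, Valiant and Valiant (2009). The players we tie together, however, need not be interchangeable. Classifying subgraphs by their boundary behavior is common in parameterized algorithms, and pushing a $d$-dimensional set into the $d$-skeleton of a grid is classical (Federer and Fleming 1960). Our lower bound hides a path in a vector field, following Hirsch, Papadimitriou and Vavasis (1989). It routes the path through a hypercube much as in Rubinstein (2015), and its use of noncommuting permutations was suggested by Barrington (1989).

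## 3 PRELIMINARIES

A *tree game* has one player at each vertex of a tree $G$ with $n$ vertices and maximum degree $k\ge1$. Each player has between 2 and $m$ actions. The payoff $M_V\in[0,1]$ of player $V$ is an arbitrary function of the actions of $V$ and its neighbors. A *payoff query* returns $M_V$ at one pure joint action of these players.

For a joint mixed strategy $\vec p$, let $M_V(a,\vec p)$ be the expected payoff to $V$ from action $a$ when the others play independently according to $\vec p$. We call $\vec p$ an *$\epsilon$-Nash equilibrium* if no player can gain more than $\epsilon$ by deviating. We call it *$\epsilon$-well-supported* if $M_V(a,\vec p)\ge M_V(a',\vec p)-\epsilon$ for all $V$, all $a'$, and all $a$ that $V$ plays with positive probability. The second condition implies the first.

We orient $G$ in the manner of Kearns et al. After a root is chosen, the neighbor of $V$ toward the root (*downstream*) is its *child*, and its other neighbors (*upstream*) are its *parents*. Distances and Lipschitz constants refer to the maximum norm unless otherwise marked.

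## 4 ABSTRACT TREE ALGORITHM

We first solve a fixed-point problem on trees, and apply it to games in Section 5. Let $X=[0,1]^d$. Each vertex $V$ is to receive a label $x_V\in X$. It has a map $F_V(w,v,u_1,u_2,\ldots)\in X$, whose arguments are labels for its child, itself and its parents. The map at the root ignores $w$. We assume that each $F_V$ is $L$-Lipschitz in each argument separately, where $L\ge1$. A labeling is a *$\delta$-fixed point* if every $x_V$ is within $\delta$ of the value of $F_V$ at that labeling.

Let $\tau$ be the reciprocal of a positive integer, and let $\Gamma\subset X$ be the grid of spacing $\tau$. We assume for now that we can *estimate* any value of $F_V$ to within $L\tau$.

Each vertex will send its child a *table*, which is a subset of $\Gamma\times\Gamma$. There are only $2^Q$ tables, where $Q=(1+1/\tau)^{2d}$ does not depend on $k$. We group the parents of $V$ into *classes* according to the table they send, so the number $t$ of classes is at most

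$$t^*=\min\{k,2^Q\}.$$

We restrict the search at $V$ in two ways. First, *all parents in a class receive the same label*. For $z=(z_1,\ldots,z_t)\in X^t$, we write $F_V(w,v,z)$ for the value of $F_V$ when every parent in class $c$ has label $z_c$.

Since many parents now move together, $z$ must be found to accuracy $\tau/k$, and a full search would cost a factor $k^{dt}$. Our second restriction avoids this. Let $K_t$ be the set of $z\in X^t$ whose $dt$ coordinates are all multiples of $\tau/k$, and of which *all but at most $d$ are multiples of $\tau$*. Such a point is specified by a point of $\Gamma^t$ and at most $d$ pairs (coordinate, offset). Hence

$$|K_t|\le(1+1/\tau)^{dt}(1+dtk)^d. \tag{1}$$

At a vertex with no parents, $K_0$ consists of the empty vector. The algorithm is given in Figure 1.

> Algorithm **ClassNash**
> Input: A tree, estimates of the maps $F_V$, and the spacing $\tau$.
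> Output: A $12L\tau$-fixed point.
>
> 1. (**Downstream Pass**) For each vertex $V$, after its parents:
>
>    (a) Let $T_1,\ldots,T_t$ be the distinct tables received by $V$.
>
>    (b) For $(w,v)\in\Gamma\times\Gamma$, call $z\in K_t$ a *witness* if (i) $(v,z_c)$ is within $2\tau$ of $T_c$ for every $c$, and (ii) the estimate of $F_V(w,v,z)$ is within $3L\tau$ of $v$.
>
>    (c) Let $T_V$ be the set of pairs that have a witness. Store one witness for each pair, and send $T_V$ to the child of $V$, if any.
>
> 2. Give the root any entry $(w,v)$ of its table, and the label $v$.
>
> 3. (**Upstream Pass**) For each vertex $V$, before its parents:
>
>    (a) Let $(w_V,v_V)$ be the entry given to $V$, and $z$ its witness.
>
>    (b) Give each parent $U$ in class $c$ the label $x_U=z_c$, and an entry $(w_U,v_U)\in T_c$ within $2\tau$ of $(v_V,z_c)$.

Figure 1: Algorithm **ClassNash**.

We begin by checking that errors do not accumulate along the tree.

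**Lemma 1** *If the table of the root is nonempty, the output is a $12L\tau$-fixed point.*

**Proof:** By steps 2 and 3(b), $\|x_V-v_V\|\le2\tau$ for every $V$. If $V$ has child $W$, then also $\|w_V-v_W\|\le2\tau$, so $\|w_V-x_W\|\le4\tau$. The parents of $V$ carry exactly the labels prescribed by the witness $z$, and $\|F_V(w_V,v_V,z)-v_V\|\le4L\tau$ by condition (ii). Thus

$$\|F_V(x_W,x_V,z)-x_V\|\le4L\tau+4L\tau+2L\tau+2\tau\le12L\tau.$$

At the root the first argument is ignored, and the same bound holds. $\square$

It remains to show that our restrictions leave the tables nonempty. We cannot do this by rounding an exact fixed point, since there may be none in which the members of a class agree. We use a topological invariant instead.

Call a table $T$ *essential* if there are a cube $Y=[0,1]^D$, with $D\ge d$, and a Lipschitz map $\Phi:X\times Y\to Y$ such that

$$\Phi(w,y)=y\quad\Longrightarrow\quad (w,\pi y)\text{ is within }\tau/2\text{ of a point of }T.$$

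Here $\pi y$ denotes the first $d$ coordinates of $y$. By Brouwer's theorem, an essential table is nonempty. The property depends only on the table, so one map $\Phi$ serves a whole class. The algorithm never constructs $\Phi$, and we need no bound on $D$ or on the Lipschitz constant.

The next lemma justifies the restriction to $K_t$.

**Lemma 2** *Let $Y=[0,1]^D$, let $\Phi:X\times Y\to Y$ be Lipschitz, and let $O$ be a relatively open subset of $X\times Y$ containing every solution of $\Phi(v,y)=y$. Let $A\subset[0,1]$ be finite. Then there are a Lipschitz map $\Phi':X\times Y\to Y$ and a number $\gamma>0$ such that, whenever $\Phi'(v,y)=y$, we have $(v,y)\in O$ and at most $d$ coordinates of $y$ are within $\gamma$ of $A$.*

**Proof:** By compactness there is a $\lambda\in(0,1)$ with $\|\Phi(v,y)-y\|>\lambda$ outside $O$. For $a\in Y$ put $\Phi_a=(1-\lambda)\Phi+\lambda a$. This map takes values in $Y$ and is within $\lambda$ of $\Phi$, so all solutions of $\Phi_a(v,y)=y$ lie in $O$. They are exactly the solutions of $h(v,y)=a$, where

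$$h(v,y)=\big(y-(1-\lambda)\Phi(v,y)\big)/\lambda .$$

Let $Z$ be the set of $(v,y)$ such that at least $d+1$ coordinates of $y$ lie in $A$. It is a finite, possibly empty, union of boxes of dimension $d+D-(d+1)=D-1$. Since $h$ is Lipschitz, $h(Z)$ has measure zero in $\mathbb R^D$. Choose $a\in Y\setminus h(Z)$ and let $\Phi'=\Phi_a$. The solutions of $\Phi'(v,y)=y$ form a compact set disjoint from the compact set $Z$. Any $\gamma>0$ smaller than the distance between these sets will do. $\square$

**Lemma 3** *Every table computed by* **ClassNash** *is essential.*

**Proof:** Assume inductively that the distinct tables $T_1,\ldots,T_t$ received by $V$ are essential, with maps $\Phi_c:X\times Y_c\to Y_c$. Put

$$Y=\prod_cY_c,\qquad \Phi(v,y)=(\Phi_c(v,y_c))_c,\qquad u(y)=(\pi y_c)_c\in X^t .$$

Let $O$ be the set of $(v,y)$ such that $(v,\pi y_c)$ is at distance less than $\tau$ from $T_c$ for every $c$. Let $A=\{\tau/2,3\tau/2,\ldots,1-\tau/2\}$. Lemma 2 supplies $\Phi'$ and $\gamma$, and we may take $\gamma<\tau/2$. (In the base case $t=0$, the cube $Y$ is a point and this step is vacuous.)

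Let $\psi:[0,1]\to[0,1]$ round to the nearest multiple of $\tau$, except within $\gamma$ of $A$, where it interpolates linearly. This function is Lipschitz and moves each point by at most $\tau/2$. Applying it coordinatewise, define a Lipschitz map from $X\times(X\times Y)$ to $X\times Y$ by

$$\Phi_V(w,(v,y))=\Big(F_V\big(w,v,\psi(u(y))\big),\ \Phi'(v,y)\Big).$$

Suppose $\Phi_V(w,(v,y))=(v,y)$. Round $w$ and $v$ to nearest points $w',v'\in\Gamma$. It suffices to show that $(w',v')\in T_V$.

Let $z$ be obtained by rounding each coordinate of $\psi(u(y))$ to a nearest multiple of $\tau/k$. Since $\Phi'(v,y)=y$, all but at most $d$ coordinates of $\psi(u(y))$ are already multiples of $\tau$. Hence $z\in K_t$.

The point $(v',z_c)$ is within $\tau$ of $(v,\pi y_c)$, and $(v,y)\in O$, so condition (i) holds. In passing from $\psi(u(y))$ to $z$, each of at most $k$ parents moves by at most $\tau/(2k)$. Since $F_V(w,v,\psi(u(y)))=v$, we get

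$$\|F_V(w',v',z)-v'\|\le \frac{L\tau}2+\frac{L\tau}2+kL\frac{\tau}{2k}+\frac\tau2\le2L\tau .$$

So condition (ii) holds for any estimate of error at most $L\tau$, and $z$ is a witness for $(w',v')$. $\square$

The algorithm examines $Q|K_t|$ triples $(w,v,z)$ at each vertex. Each costs one estimate and other work polynomial in $d$, $k$ and $Q$. Lemmas 1 and 3, with Equation (1), now give the following.

**Theorem 4** *Algorithm* **ClassNash** *computes a $12L\tau$-fixed point using $n\,(dk)^{O(d)}(2/\tau)^{O(dt^*)}$ estimates and arithmetic operations.*

## 5 APPROXIMATION ALGORITHM

To apply Theorem 4 to a game, we take $d=m$ and regard a player's label as a guess at the expected payoffs of its actions. Assume without loss of generality that $1/\epsilon$ is an integer, and let $\delta=\epsilon/3$. A player with label $x$ uses the mixed strategy $\sigma(x)$ that plays each action $a$ with probability proportional to

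$$\omega_a(x)=\max\{0,\ x_a-\max_{a'}x_{a'}+\delta\}.$$

Coordinate $a$ of $F_V$ is the expected payoff of action $a$ when the neighbors of $V$ use the strategies given by their labels. If $V$ has fewer than $m$ actions, the spare coordinates are ignored by $\sigma$ and set to zero by $F_V$.

**Lemma 5** *Each $F_V$ is $L$-Lipschitz in each argument, with $L=2m/\delta$. At any $\delta$-fixed point, the strategies $\sigma(x_V)$ form an $\epsilon$-well-supported equilibrium.*

**Proof:** Each $\omega_a$ is 2-Lipschitz, and $\|\omega(x)\|_1\ge\delta$. Therefore

$$\|\sigma(x)-\sigma(x')\|_1\le\frac{2\|\omega(x)-\omega(x')\|_1}{\|\omega(x)\|_1}\le\frac{4m}\delta\|x-x'\| .$$

Changing one player's label from $x$ to $x'$ changes the expectation of a payoff in $[0,1]$ by at most half this amount.

Now let $\vec p$ be the joint strategy at a $\delta$-fixed point, and let $x=x_V$. If $V$ plays $a$ with positive probability, then for every $a'$,

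$$M_V(a,\vec p)\ge x_a-\delta>x_{a'}-2\delta\ge M_V(a',\vec p)-3\delta.\qquad\square$$

We choose $\tau=\delta/(12L)=\epsilon^2/(216m)$, so that $Q=(m/\epsilon)^{O(m)}$. The estimates must have error at most $L\tau=\epsilon/36$. Each coordinate of $F_V$ is the mean of a random variable in $[0,1]$, which we can sample by drawing the neighbors' actions and making one payoff query.

Let $R$ be the bound on the number of estimates in Theorem 4. By Hoeffding's inequality and a union bound, $O(\epsilon^{-2}\log(mR/\beta))$ fresh samples per coordinate make all the estimates accurate with probability at least $1-\beta$. This proves our main result.

**Theorem 6** *For every tree game and all $\epsilon,\beta\in(0,1)$, algorithm* **ClassNash** *computes an $\epsilon$-well-supported Nash equilibrium with probability at least $1-\beta$. The number of payoff queries and operations is at most*

$$n\log(n/\beta)\cdot k^{O(m)}\cdot(m/\epsilon)^{O(mt^*)},\qquad t^*=\min\left\{k,\ 2^{(m/\epsilon)^{O(m)}}\right\}.$$

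*In particular, it is at most $C(m,\epsilon)\,k^{O(m)}\,n\log(n/\beta)$, where $C(m,\epsilon)=2^{2^{(m/\epsilon)^{O(m)}}}$.*

## 6 LOWER BOUND

The double exponential in Theorem 6 arises because a player may have exponentially many classes of parents. We now show that a player can really use that many neighbors as a memory.

We reduce from END-OF-LINE. Two functions $S,P:\{0,1\}^b\to\{0,1\}^b$ define an arc $u\to u'$ whenever $u\ne u'$, $S(u)=u'$ and $P(u')=u$. The vertex $0^b$ has an outgoing arc and no incoming arc. A *solution* is any other vertex whose in-degree and out-degree differ. For circuits $S$ and $P$, finding one is PPAD-complete (Papadimitriou 1994; Daskalakis, Goldberg and Papadimitriou 2009).

For oracles $S$ and $P$, constant success probability requires $\Omega(2^b)$ queries. To see this, take a uniformly random Hamiltonian path from $0^b$. After $q$ queries that have not identified its end, the known arcs form at least $2^b-q$ segments, and those not containing $0^b$ are in uniformly random order. Any given vertex is then the end with probability at most $1/(2^b-q-1)$.

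**A memory with few controls.** Let $\ell=\lceil\log_2(2b+1)\rceil$ and $r=\ell+1$. A *state* is a function $s:\mathbb F_2^\ell\to\mathbb F_3$. Define $r$ permutations of the states by

$$(g_js)(i)=(-1)^{i_j}s(i)\quad(1\le j\le\ell),\qquad (g_rs)(i)=s(i)+1 .$$

Each acts on every coordinate $i$ separately, by a permutation of $\mathbb F_3$. A *flow* assigns an integer $f_j^+(s)$ to the arc labeled $j$ from $s$ to $g_js$. We write $f_j^-(s)=f_j^+(g_j^{-1}s)$ and $\operatorname{div}s=\sum_j(f_j^+(s)-f_j^-(s))$. Let $s_0$ be the constant state 2.

**Lemma 7** *There is a flow such that $\sum_j(|f_j^+(s)|+|f_j^-(s)|)\le8$ for all $s$, and $\operatorname{div}s_0=1$. From any other state of nonzero divergence, a solution can be read off in polynomial time. The numbers $f_j^\pm(s)$ can be computed in time polynomial in $b$ with four queries to $S$ and $P$.*

**Proof:** Since $2^\ell$ is invertible modulo 3, each state has a unique expansion $s(i)=\sum_h\hat s(h)(-1)^{h\cdot i}$. In these coordinates, $g_j$ translates the argument of $\hat s$ by the unit vector $e_j$ for $j\le\ell$, and $g_r$ increments $\hat s(0)$. Thus $\hat s$ behaves as a tape under a movable head.

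Fix distinct nonzero $h_1,\ldots,h_{2b}\in\mathbb F_2^\ell$. For $\xi\in\{0,1\}^{2b}$, consider the tape holding 2 at position 0, the bit $\xi_p$ at position $h_p$, and 0 elsewhere. Let $\langle\xi,h\rangle$ be the state whose tape is the translate of this one by $h$. The unique symbol 2 lets us recover $h$, and then $\xi$. Note that $\langle0,0\rangle=s_0$.

For each arc $u\to u'$, walk in the hypercube from $(u,u)$ to $(u,u')$ and then to $(u',u')$. In each of these two legs, flip the differing bits in order. Replace a step $\xi\to\xi'$ that flips bit $p$ by a simple path

$$\langle\xi,0\rangle\to\cdots\to\langle\xi,h_p\rangle\to\langle\xi',h_p\rangle\to\cdots\to\langle\xi',0\rangle .$$

Its two outer parts apply, in order, the $g_j$ with $j$ in the support of $h_p$. Its middle step follows an arc labeled $r$ forward or backward. Send one unit of flow along each such path, counting a backward step as $-1$. The divergence at $\langle(u,u),0\rangle$ is then the out-degree of $u$ minus its in-degree, and it is zero at all other states.

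A point $\xi=(a,a')$ can lie only on the first leg of the arc leaving $a$ and on the second leg of the arc entering $a'$. Four queries determine these arcs. So at most four steps involve $\xi$, and the path of each uses at most two arcs at any state $\langle\xi,h\rangle$. No flow touches states that are not of this form. $\square$

**A vector field for each state.** Let $\Omega=[0,r+4]\times[0,4]$, with points $z=(x,y)$, and write $[a]=\min\{1,\max\{0,a\}\}$. Let $\Lambda_j(x)=[2-4|x-j|]$, and define

$$H_s(x)=\sum_{j=1}^r\Big(f_j^+(s)\,[4(x-j)+2]-f_j^-(s)\,[4(x-j)-1]\Big).$$

For $1\le j\le r$, let $I_s(x)=f_j^+(s)\Lambda_j(x)$ when $j-\frac12\le x<j$, and $I_s(x)=f_j^-(s)\Lambda_j(x)$ when $j\le x<j+\frac12$. Elsewhere let $I_s(x)=0$. Then $I_s\equiv H_s\pmod 1$, and $H_s(x)=\operatorname{div}s$ for $x\ge r+\frac12$. Put

$$\theta_s(x,y)=\begin{cases}yH_s(x)&x\le r+3,\ y\le1,\\ [4-y]\,I_s(x)&x\le r+3,\ y>1,\\ (1-\lambda)[y]+\lambda/2&\lambda=x-r-3>0.\end{cases}$$

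We regard $E_s(z)=\exp(2\pi\mathrm i\,\theta_s(z))$ as a unit vector in the plane. Three properties follow directly from the formulas.

* **(E1)** $E_s=1$ within distance $1/4$ of each *branch point* $(j,2)$, $1\le j\le r$.
* **(E2)** On each side of $\Omega$, the component of $E_s$ along the outward normal is at most zero.
* **(E3)** If $\operatorname{div}s=0$, then $E_s=1$ for $r+\frac12\le x\le r+3$.

These fields fit together continuously if we change $s$ to $g_js$ on crossing the line $x=j$ from left to right above the branch point. To make this precise, let the *frame* of $z$ be $\mathsf R$ if $x-\lfloor x\rfloor<\frac12$, and $\mathsf L$ otherwise. Let the *twist* at $z$ be $g_j$ if $|x-j|\le\frac14$ and $y\ge2$ for some $1\le j\le r$, and the identity otherwise.

Let $\eta=10^{-3}$. Given $v\in\Omega$, let $B$ be the box of points of $\Omega$ within $\eta$ of $v$. Call $B$ *regular* if it contains no branch point. On a regular box, *the frame is constant or the twist is constant*. Indeed, if the frame varies, then $B$ meets a vertical line $x\in\frac12\mathbb Z$. If this line carries a branch point, $B$ lies wholly above or below that point. Otherwise the twist on $B$ is the identity.

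For $B$ regular and $z\in B$, define a permutation $\gamma_z$ of the states as follows. It is the identity if $v$ and $z$ have the same frame. It is the twist at $v$ if their frames are $\mathsf L$ and $\mathsf R$ respectively, and the inverse of that twist if they are $\mathsf R$ and $\mathsf L$.

**Lemma 8** *Let $B$ be regular, and suppose that $s=s_0$ or $B\subset\{x\le r+3\}$. Then $|E_{\gamma_zs}(z)-E_s(v)|\le0.26$ for all $z\in B$.*

**Proof:** On each smooth piece, $|\partial_x\theta_s|\le32$ and $|\partial_y\theta_s|\le8$. The pieces agree modulo 1 along $y=1$, along each line $x=j$ below height 3, and, if $s=s_0$, along $x=r+3$. The only other possible discontinuities are on the lines $x=j$ above height 3.

Suppose $B$ lies above height 2 and contains points with $x<j$ and with $x\ge j$, for some $1\le j\le r$. Then $\gamma_zs$ is some state $s'$ on the left and is $g_js'$ on the right. Since $f_j^-(g_js')=f_j^+(s')$, we have $\theta_{\gamma_zs}(z)=[4-y]f_j^+(s')\Lambda_j(x)$ throughout $B$. For every other regular box, $\gamma_z$ is the identity and $E_s$ is continuous on $B$. In both cases the difference is at most $2\pi\cdot40\eta<0.26$. $\square$

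**The game.** Let $J=3000(r+4)$ and $\epsilon_0=1/(4J)$. We use payoffs in $[-2,8]$ and rescale at the end.

A *meter* for a set $A$ of a player's actions consists of $J$ two-action leaves attached to that player. Leaf $j$ earns $(j-\frac12)/J$ from action 0. From action 1 it earns 1 if the player's action is in $A$, and 0 otherwise. The meter *shows* the fraction of its leaves playing 1. If $A$ has probability $q$ in an $\epsilon_0$-well-supported equilibrium, then leaf $j$ surely plays 1 when $j\le qJ$, and surely plays 0 when $j-1\ge qJ$. So the meter always shows a number within $1/J$ of $q$.

The root of the tree is the *hub*, whose action is a pair of bits $(a_1,a_2)$. It has meters for $a_1=1$ and for $a_2=1$. Its *position* is

$$v=\big((r+4)\Pr[a_1=1],\ 4\Pr[a_2=1]\big)\in\Omega .$$

For each $i\in\mathbb F_2^\ell$, two *registers* of index $i$ are attached to the hub. A register has 24 actions, each consisting of two bits $c_1,c_2$ and a *mark* $\mu\in\{\mathsf L,\mathsf R\}\times\mathbb F_3$, made up of a frame and a symbol. It has meters for $c_1=1$, for $c_2=1$ and for each of the six marks, showing $\hat c_1$, $\hat c_2$ and $\hat q(\mu)$. The *view* of the hub or of a register is the point of $\Omega$ obtained by scaling its first two meters by $r+4$ and 4.

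The *value at $z$* of a mark is its symbol if the mark and $z$ have the same frame. If the mark has frame $\mathsf L$ and $z$ has frame $\mathsf R$, we apply to the symbol the permutation by which the twist at $z$ acts on coordinate $i$. In the opposite case we apply the inverse permutation. Write $\mu'\sim_z\mu$ if two marks have the same value at $z$. A register with view $z=(x,y)$ earns

$$\sum_{\nu=1}^2c_\nu(a_\nu-\hat c_\nu)+\sum_{\mu'\sim_z\mu}\hat q(\mu')+2\cdot\mathbf 1\{\mu\text{ has the frame of }z\}+2\cdot\mathbf 1\{x\ge r+2,\ \mu\text{ has symbol }2\}. \tag{2}$$

The hub takes the values of all the marks at its own view $z=(x,y)$. It obtains a state $s$ from the first register of each index, and a state $s'$ from the second. It earns $a_1\operatorname{Re}\zeta+a_2\operatorname{Im}\zeta$, where

$$\zeta=\begin{cases}E_s(z)/4&\text{if }s=s',\text{ and either }x<r+1\text{ or }s=s_0,\\1&\text{otherwise.}\end{cases}$$

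For the next two lemmas, fix an $\epsilon_0$-well-supported equilibrium, and let $B$ be the box around the hub's position $v$.

**Lemma 9** *All views lie in $B$ with probability one. If $B$ is regular, the following hold for every register, where $\rho$ is the distribution of the value of its mark at $v$.*

1. *For every mark it plays and every $z\in B$, the value at $z$ is obtained from the value at $v$ by applying $\gamma_z$ in the register's coordinate.*
2. *If $\rho(\alpha)>0$, then $\rho(\alpha')\le3/5$ for all $\alpha'\ne\alpha$, except possibly when $\alpha=2$ and $B$ meets $\{x\ge r+2\}$.*
3. *If $B\subset\{x\ge r+2\}$, then $\rho(2)=1$.*

**Proof:** Payoff (2) is additive in $c_1$, $c_2$ and $\mu$, so we may consider deviations in each separately. If $\Pr[a_\nu=1]$ exceeded $\Pr[c_\nu=1]$ by more than $1/J+\epsilon_0$, the register would surely play $c_\nu=1$, which is absurd. The opposite inequality is excluded in the same way. Thus $\hat c_\nu$ is within $3/J$ of $\Pr[a_\nu=1]$, and the register's view lies in $B$. The hub's view lies in $B$ by the accuracy of its meters.

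The second term of (2) lies in $[0,1+2/J]$. If the frame is constant on $B$, the third term therefore forces the register to use that frame, and part 1 follows. Otherwise the twist is constant on $B$, and part 1 holds for all marks by the definition of value. Likewise the last term forces the symbol 2 when $B\subset\{x\ge r+2\}$. Values equal symbols there, which gives part 3.

By part 1, if a mark is in a frame that the register uses and has value $\alpha$ at $v$, its second term is within $2/J$ of $\rho(\alpha)$. Take a played mark of value $\alpha$, and switch to the mark of value $\alpha'$ in the same frame. The third term is unchanged. Outside the stated exception, the last term does not decrease. Hence $\rho(\alpha')-\rho(\alpha)\le4/J+\epsilon_0<1/5$. Since $\rho(\alpha)+\rho(\alpha')\le1$, part 2 follows. $\square$

**Lemma 10** *The values at $v$ of the first registers form, with probability one, a fixed state $s\ne s_0$ with $\operatorname{div}s\ne0$.*

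**Proof:** We first rule out two situations.

(I) *The point $v$ is not on the right side of $\Omega$, and $\mathbf E[\operatorname{Re}\zeta]\ge1/4$.* The hub would then surely play $a_1=1$, which places $v$ on that side. Note that $\Pr[\zeta=1]\ge2/5$ is enough to give $\mathbf E[\operatorname{Re}\zeta]\ge\frac25-\frac35\cdot\frac14=\frac14$.

(II) *The box $B$ and a fixed state $s$ satisfy the hypotheses of Lemma 8, and $\zeta$ always equals $E_{\gamma_zs}(z)$ or $E_{\gamma_zs}(z)/4$, where $z$ is the hub's view.* Some coordinate of $E_s(v)$ has magnitude at least $1/\sqrt2$. By Lemma 8, that coordinate of $\zeta$ always has the same sign, and has magnitude above $1/10>\epsilon_0$. The corresponding bit of the hub is therefore forced, which places $v$ on a side where $E_s(v)$ has a positive outward component. This contradicts (E2).

If $B$ is not regular, then $\zeta\in\{\frac14,1\}$ by (E1), and we are in situation (I). So $B$ is regular.

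Suppose the first coordinate of $v$ is at least $r+\frac32$. If every register has $\rho(2)=1$, we are in situation (II) with the state $s_0$. If some register has $\rho(2)<1$, then by Lemma 9 it has $\rho(2)\le3/5$, and $v$ is not on the right side. Whenever that register's value differs from 2 we have $\zeta=1$, so we are in situation (I).

Thus the first coordinate of $v$ is less than $r+\frac32$. Suppose the distribution $\rho$ of some register is not a point mass. By Lemma 9 all its probabilities are at most $3/5$. The other register of the same index plays independently, so their values at $v$ differ with probability at least $2/5$. They then differ at the hub's view too, and we are in situation (I).

Hence all values at $v$ are fixed. The two registers of each index agree, since otherwise $\zeta=1$ always. Call the common state $s$. At views with $x<r+1$ we have $\zeta=E_{\gamma_zs}(z)/4$. At views with $x\ge r+1$, the map $\gamma_z$ is the identity. There $\zeta=E_s(z)/4$ if $s=s_0$, while $\zeta=1=E_s(z)$ by (E3) if $\operatorname{div}s=0$. Either possibility would put us in situation (II). $\square$

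The tree has depth two and $n=1+2J+2^{\ell+1}(1+8J)=O(b\log b)$ vertices. Each payoff can be computed in polynomial time with at most four queries to $S$ and $P$. Rescaling the payoffs to $[0,1]$ turns $\epsilon_0$ into $c_0/(\ell+5)$, where $c_0=1/120000$, and we have $\log_2n\ge\ell+5$. By Lemmas 7 and 10, a well-supported equilibrium of this accuracy yields a solution of END-OF-LINE in polynomial time. For a prescribed small $\epsilon$, we take $\ell=\lfloor c_0/\epsilon\rfloor-5$ and $b=2^{\ell-1}-1$. We have proved:

**Theorem 11** *Consider tree games of depth two with at most 24 actions per player.*

1. *For every sufficiently small $\epsilon$, finding an $\epsilon$-well-supported equilibrium with probability $2/3$ requires $2^{2^{\Omega(1/\epsilon)}}$ payoff queries on games with $2^{O(1/\epsilon)}$ players. Hence any query bound of the form $C(\epsilon)\,n^{O(1)}$ has $C(\epsilon)\ge2^{2^{\Omega(1/\epsilon)}}$.*
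2. *When payoffs are given by circuits, finding a $(c_0/\log_2n)$-well-supported equilibrium is PPAD-hard.*

## 7 EXTENSIONS

**Explicit Matrices.** Suppose the local matrices are listed, with $N$ entries in all, so that $k\le\log_2N$. We can evaluate $F_V$ exactly by one pass over the matrix of $V$. The algorithm becomes deterministic, and uses $C(m,\epsilon)\,N(\log N)^{O(m)}$ arithmetic operations.

**Vertex Merging.** Suppose we are given a partition of the players of a graphical game into groups whose contraction yields a tree of maximum degree $k$. Suppose the members of each group have at most $d$ actions in total. Let the label of a group be the concatenation of its members' labels, and define $F_V$ in the same way. Interactions inside a group are covered because Section 4 allows $F_V$ to depend on $v$. Summing the bound of Lemma 5 over the members gives $L=2d/\delta$. Theorem 6 therefore holds with $d$ in place of $m$.

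**Representing All Equilibria.** No algorithm polynomial in $k$ can approximate every equilibrium, even with two actions. Let the root have $k$ neighbors, each of which ignores the root and plays a coordination game with a leaf of its own. The root earns $1/2$ from action 0, and earns $h(\vec a)\in\{0,1\}$ from action 1 when its neighbors play $\vec a$. If $h$ is identically zero, the root plays 1 with probability at most $2\epsilon$ in every $\epsilon$-Nash equilibrium. If $h$ is 1 at a single point, there is an exact equilibrium in which the root plays 1. Telling these cases apart takes $\Omega(2^k)$ queries.

**Equilibria That Are Not Well-Supported.** Theorem 11 also rules out finding $\epsilon$-Nash equilibria with $\mathrm{poly}(n,1/\epsilon)$ queries, by a standard conversion (Daskalakis, Goldberg and Papadimitriou 2009). Given an $\epsilon^2/(32k)$-Nash equilibrium, estimate all expected payoffs to within $\epsilon/8$. For each player, take the actions whose estimates are more than $\epsilon/2$ below the best, and move their probability to the action with the best estimate. These actions are suboptimal by at least $\epsilon/4$, so at most $\epsilon/(8k)$ probability moves per player. Each expected payoff thus changes by at most $\epsilon/8$. The remaining actions were within $3\epsilon/4$ of optimal, so the result is $\epsilon$-well-supported.

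This conversion does not preserve the doubly exponential bound. We leave open whether $C(m,\epsilon)$ can be made singly exponential for ordinary $\epsilon$-Nash equilibria.
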